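\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Conf}{\ensuremath{\mathsf{Conf}}}
\newcommand{\optConf}{\ensuremath{\mathsf{optConf}}}
\newcommand{\optVal}{\ensuremath{\mathsf{optConfVal}}}
\newcommand{\LexMax}{\ensuremath{\mathsf{LexMaxSAT}}}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\FPNP}{\ensuremath{\mathrm{FP}^{\mathrm{NP}}}}
\newcommand{\FPlog}{\ensuremath{\mathrm{FP}^{\mathrm{NP}[\log]}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bt}{\mathbf{t}}
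\newcommand{\bx}{\mathbf{x}}

\title{Optimization over the Viterbi Semiring:\\
$\mathrm{FP}^{\mathrm{NP}}$-Completeness, and Tight Approximation for Clause Width at Least Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over the Viterbi semiring, a propositional variable takes a confidence score in $[0,1]$, disjunction is maximum, conjunction is product, and negation is $t\mapsto 1-t$. The problem \optVal\ asks for the largest confidence that a formula can attain, and \optConf\ asks for an interpretation attaining it. Pavan, Meel, Vinodchandran and Bhattacharyya placed both problems in \FPNP\ and proved them hard for \FPlog.

We close this gap. Both problems are \FPNP-complete under deterministic metric reductions, already for CNF formulas with exactly $k$ distinct variables per clause ($k$-SAT formulas), for every fixed $k\ge 2$.

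We also answer the same authors' question about the best approximation ratio. For every fixed $k\geq3$ we give an explicit constant $\rho_k$ such that, for every $\varepsilon>0$, the ratio $(\rho_k-\varepsilon)^m$ is achievable in polynomial time on $k$-SAT formulas with $m$ clauses (repetitions allowed), whereas $(\rho_k+\varepsilon)^m$ is \NP-hard even on satisfiable ones. For $k=3$ the constant is $e^{1/2-\pi/4}=0.7517\ldots$, where the earlier bounds were $0.716$ and $0.845$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A formula in negation normal form can be evaluated in any semiring that comes with a negation function: one reads $\vee$ as addition and $\wedge$ as multiplication. Such evaluations underlie provenance analysis in databases and logic~\cite{GKT07,GT17}. In the Viterbi semiring $\mathbb V=([0,1],\max,\cdot,0,1)$ the result is a confidence score, and the analogue of satisfiability is to make this score as large as possible.

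Pavan, Meel, Vinodchandran and Bhattacharyya~\cite{PMVB23} introduced this question in a value version, \optVal, and a search version, \optConf. Their main theorem is that polynomially many queries to an \NP\ oracle suffice for both. Their lower bound is hardness for \FPlog, which allows only logarithmically many queries. For $k$-SAT formulas with $m$ clauses they gave an $e^{-m/k}$-approximation algorithm, proved for $k\ge3$ that the ratio $4^{-m(2^{-k}-\varepsilon)}$ is \NP-hard to achieve, and asked for the optimal ratio. We know of no later improvement of these bounds.

In Krentel's classification of optimization problems~\cite{Kre88}, \FPNP-hardness typically comes from weights written in binary, while problems with unary weights fall into \FPlog. The number of simultaneously satisfiable formulas stays in the smaller class in the many-valued setting of MV-algebras as well~\cite{HMV}. An instance of \optVal\ contains no numbers at all, so one might expect the same here. We show that this is not the case unless $\mathrm P=\NP$.

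Several neighboring problems have been studied. These include soft constraints with values in a semiring~\cite{BMR97}, sums of products over semirings~\cite{EK21}, and products of weighted Boolean constraints~\cite{Yam11}. In all of them the variables range over a discrete domain and the weights come with the constraints. Etessami, Stewart and Yannakakis~\cite{ESY14} connect maximum probability parsing to the question of how close two products of integer powers can be. Nearly equal products also drive our reduction, but our exponents are polynomially bounded, and elementary estimates suffice.

\subsection{Our Results}

Throughout, negation is $t\mapsto1-t$, and each clause of a $k$-SAT formula has exactly $k$ literals, on distinct variables.

\begin{enumerate}[leftmargin=15pt]
\item For every fixed $k\ge2$, both \optVal\ and \optConf\ are \FPNP-complete on $k$-SAT formulas, even when no clause is repeated (Theorem~\ref{thm:main}). Deciding whether some optimal interpretation gives a specified variable the value $1$ is $\mathrm P^{\NP}$-complete (Corollary~\ref{cor:decision}).

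\item For $k\geq 2$ let
\begin{equation}\label{eq:ck}
c_k=\frac{k-1}{2}\int_0^1\frac{(u(1-u))^{k-2}}{u^{k-1}+(1-u)^{k-1}}\,du,
\qquad \rho_k=e^{-c_k}.
\end{equation}
For fixed $k$, a deterministic algorithm finds an interpretation of confidence at least $(1-\varepsilon)\rho_k^m$ for any $k$-SAT formula with $m$ clauses, in time polynomial in the input size and $1/\varepsilon$ (Theorem~\ref{thm:alg}).

\item For fixed $k\ge3$ and $\varepsilon>0$, it is \NP-hard to tell satisfiable $k$-SAT formulas from those with optimum at most $(\rho_k+\varepsilon)^m$ (Theorem~\ref{thm:inapprox}). In this result clauses may be repeated.
\end{enumerate}

Thus, for $3$-SAT formulas, the ratio $0.7517^m$ is achievable and $0.7518^m$ is not, unless $\mathrm P=\NP$. For large $k$, the results of~\cite{PMVB23} left the optimal exponent per clause between $(\ln 4)2^{-k}$ and $1/k$. Its value is $c_k=(\pi-o(1))2^{-k}$.

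\begin{remark}
The map $t\mapsto-\ln t$ identifies $\mathbb V$ with the tropical semiring on $[0,\infty]$. If the negation is carried along this map, items 2 and 3 say that $c_k$ is the threshold for the additive error per clause in tropical minimization, for $k\ge3$.
\end{remark}

\noindent{\em Organization.} Section~\ref{sec:prelims} fixes notation and states the known results that we use. Section~\ref{sec:exact} proves the completeness theorem. Section~\ref{sec:approx} contains the approximation algorithm and the matching hardness result. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelims}

An \emph{interpretation} $\nu$ assigns a number in $[0,1]$ to each variable, and $\nu(\neg x)=1-\nu(x)$. It is \emph{Boolean} if all its values are $0$ or $1$. For a formula $\varphi$ in negation normal form, $\Conf(\varphi,\nu)$ is obtained by reading $\vee$ as maximum and $\wedge$ as product. For a CNF formula $\varphi=C_1\wedge\dots\wedge C_m$ this gives
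\[
\Conf(\varphi,\nu)=\prod_{i=1}^m\ \max_{\ell\in C_i}\nu(\ell).
\]
Clauses are nonempty and are counted with multiplicity.

\subsection{Problems and Complexity Classes}

\begin{definition}
The problem \optVal\ is to compute $\optVal(\varphi)=\max_\nu\Conf(\varphi,\nu)$ as a fraction. The problem \optConf\ is to output a rational interpretation attaining this maximum. An \emph{$\alpha$-approximation} is a number in $[\alpha\cdot\optVal(\varphi),\optVal(\varphi)]$, or an interpretation whose confidence lies in this interval.
\end{definition}

A satisfiable formula has optimum $1$. Setting all variables to $1/2$ shows that a CNF formula with $m$ clauses has optimum at least $2^{-m}$.

The classes \FPNP\ and \FPlog\ consist of the functions computable in polynomial time with polynomially many and with logarithmically many \NP\ queries, respectively. A \emph{metric reduction} from $f$ to $g$ is a pair of polynomial-time functions with $f(x)=h_2(x,g(h_1(x)))$. When $g$ is \optConf, we require the equation to hold whichever optimal interpretation is returned.

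For a Boolean formula $\psi(y_1,\dots,y_n)$, let $\LexMax(\psi)$ be its lexicographically largest satisfying assignment, or $0^n$ if there is none.

\begin{theorem}[\cite{Kre88}]\label{thm:krentel}
\LexMax\ is \FPNP-complete under metric reductions, and deciding whether its last bit is $1$ is $\mathrm P^{\NP}$-complete. If $\FPlog=\FPNP$, then $\mathrm P=\NP$.
\end{theorem}

\begin{theorem}[{\cite[Theorems 3.2 and 3.6]{PMVB23}}]\label{thm:upper}
For formulas in negation normal form, \optVal\ and \optConf\ belong to \FPNP.
\end{theorem}

We use two elementary facts.

\begin{proposition}\label{prop:calc}
For reals $a,b>0$, the function $t^a(1-t)^b$ on $[0,1]$ is largest at $t=a/(a+b)$.
\end{proposition}

\begin{proposition}\label{prop:smooth}
For an interpretation $\nu$ and $\tau\ge0$, define $\nu^\tau(x)=(\nu(x)+\tau)/(1+2\tau)$. For every CNF formula $\varphi=C_1\wedge\dots\wedge C_m$,
\[
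\Conf(\varphi,\nu)\le\prod_{i=1}^m\max\{\tau,\Conf(C_i,\nu)\}\le(1+2\tau)^m\,\Conf(\varphi,\nu^\tau).
\]
\end{proposition}

The first follows by differentiation. The second holds because $(1+2\tau)\nu^\tau(\ell)=\nu(\ell)+\tau$ for every literal $\ell$, positive or negative.

\section{The Exact Complexity of Confidence Maximization}\label{sec:exact}

\begin{theorem}\label{thm:main}
For every fixed $k\ge2$, the problems \optVal\ and \optConf\ are \FPNP-complete under metric reductions on $k$-SAT formulas without repeated clauses. Hence they are also \FPNP-complete on CNF formulas and on formulas in negation normal form.
\end{theorem}

\paragraph{A Motivating Example.} Let $u$ be a variable that occurs only in $(\ell_1\vee u)\wedge(\ell_2\vee\neg u)$. These clauses contribute $1$ if $\ell_1$ and $\ell_2$ have value $1$. If both have value $0$, the best contribution is $\max_u u(1-u)=1/4$. In the same way, $(\ell_1\vee u)\wedge(\ell_2\vee u)\wedge(\ell_3\vee\neg u)$ imposes a penalty of $\max_u u^2(1-u)=4/27$. Each penalty is severe. Yet exchanging eleven of the first kind for eight of the second multiplies the confidence by $2^{38}/3^{24}\approx0.973$. With polynomially many kinds of penalty, there are exchanges whose effect is nonzero but exponentially small.

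\medskip
\noindent{\em Proof Idea:} To simulate binary weights on $y_1,\dots,y_n$, we want $n$ exchanges, each of which outweighs all the later ones together. We call such a sequence a ladder. Counting shows that ladders exist, but it does not produce one in polynomial time. We therefore make the ladder a part of the solution, and let the formula verify it. Whichever ladder an optimal solution uses, the assignment $y$ that goes with it must be the lexicographically largest feasible one. Each exchange also involves a private set of primes, so that $y$ can be read from the factorization of the optimum without knowledge of the ladder.

\subsection{Binary Weights from Small Primes}

Recording choices in a prime factorization is an old device, familiar from the hardness of Subset Product~\cite{GJ79}. Here we must control the order of the products as well. For an integer $p\ge2$ let
\[
\gamma(p)=\max_{0\le t\le1}t^{p-1}(1-t)=\frac{(p-1)^{p-1}}{p^p}.
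\]
Since $(1+\frac1{p-1})^{p-1}<3$, we have $4^{-p}<\frac{1}{3p}<\gamma(p)<1$. Let $p_1<p_2<\cdots$ be the primes, and recall that $p_s=O(s^2)$. For $\ba\in\mathbb Z^N$ put
\[
\Gamma(\ba)=\prod_{s=1}^N\gamma(p_s)^{a_s},\qquad w(\ba)=-\ln\Gamma(\ba).
\]
The function $w$ is linear, and its $s$th coefficient lies in $(0,3p_s)$.

\begin{claim}\label{clm:factor}
The map $\Gamma$ is injective. The vector $\ba$ can be recovered from $N$ and $\Gamma(\ba)$ in time polynomial in $N$ and $\max_s|a_s|$.
\end{claim}

\begin{proof}
No prime larger than $p_s$ occurs in $\gamma(p_s)$, and $p_s$ occurs with exponent $-p_s$. So the exponent of $p_N$ in $\Gamma(\ba)$ is $-p_Na_N$. This determines $a_N$. Divide by $\gamma(p_N)^{a_N}$ and continue with $N-1$.
\end{proof}

Fix $n\ge1$ and let $H=\prod_{s\le n}p_s^{p_s}$. Let $b$ be the least positive integer such that
\begin{equation}\label{eq:b}
2^b-1>3nbH\,p_{n+nb},
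\end{equation}
and put $N=n+nb$. Since $\log H$ is polynomial in $n$, the numbers $b$, $N$ and $p_N$ are polynomially bounded and can be computed in time polynomial in $n$. Partition $\{1,\dots,N\}$ into $B_0=\{1,\dots,n\}$ and $n$ consecutive blocks $B_1,\dots,B_n$ of size $b$.

\begin{definition}
A \emph{ladder} is a sequence $D=(\bd_1,\dots,\bd_n)$ of vectors in $\{-1,0,1\}^N$ such that, for every $i$,
\begin{enumerate}[label=(L\arabic*),leftmargin=35pt]
\item $\bd_i$ has a nonzero entry in $B_i$ and vanishes outside $B_0\cup B_i$;
\item $w(\bd_i)>\sum_{j>i}w(\bd_j)$, where the empty sum is $0$.
\end{enumerate}
\end{definition}

Condition (L2) says that $\Gamma(\bd_i)<\prod_{j>i}\Gamma(\bd_j)$. This compares two fractions of polynomial length, so ladders can be recognized in polynomial time.

\begin{claim}\label{clm:ladder}
A ladder exists.
\end{claim}

\begin{proof}
Let $S_1$ be the set of numbers $w(\ba)$, where $\ba$ ranges over the $0/1$ vectors supported on $B_0$. By Claim~\ref{clm:factor}, $|S_1|=2^n$. For these vectors the numbers $H\Gamma(\ba)$ are distinct integers in $[1,H]$. Their logarithms differ by at least $1/H$, and hence so do any two points of $S_1$.

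Given $S_i$ with $i<n$, cut the interval $[\min S_i,\max S_i]$ into two closed halves. Let $S_{i+1}$ consist of the points of $S_i$ in a half that contains at least $|S_i|/2$ of them. Then $|S_i|\ge2^{n+1-i}\ge2$ for all $i\le n$. The diameters $\delta_i=\max S_i-\min S_i$ satisfy $\delta_i\ge2\delta_{i+1}$ and $\delta_n\ge1/H$. Downward induction on $i$ gives
\[
\delta_i-\sum_{j>i}\delta_j\ge\delta_n\ge 1/H .
\]
As a difference of two points of $S_1$, each $\delta_i$ equals $w(\bd_i')$ for some $\bd'_i\in\{-1,0,1\}^N$ supported on $B_0$.

For $1\le i\le n$, the $0/1$ vectors supported on $B_i$ give $2^b$ distinct values of $w$ in $[0,3bp_N]$. By~\eqref{eq:b}, two of them differ by less than $1/(nH)$. So there is $\bt_i\in\{-1,0,1\}^N$ supported on $B_i$ with $0<w(\bt_i)<1/(nH)$.

Put $\bd_i=\bd'_i+\bt_i$. Condition (L1) holds because $\bt_i\ne0$. Condition (L2) holds because
\[
w(\bd_i)-\sum_{j>i}w(\bd_j)\ \ge\ \frac1H-\frac{n-1}{nH}\ >\ 0.\qedhere
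\]
\end{proof}

For a ladder $D$ and $y\in\{0,1\}^n$ define
\[
\ba(D,y)=(n,\dots,n)-\sum_{i=1}^ny_i\bd_i\ \in\{0,\dots,2n\}^N .
\]

\begin{claim}\label{clm:lex}
Let $Y\subseteq\{0,1\}^n$ be nonempty, and let $(D,y)$ maximize $\Gamma(\ba(D,y))$ over all ladders $D$ and all $y\in Y$. Then $y$ is the lexicographically largest element of $Y$. Moreover, $y$ can be computed from $n$ and the maximum value in time polynomial in $n$.
\end{claim}

\begin{proof}
A maximizer exists by Claim~\ref{clm:ladder}. By (L2) and downward induction, every $w(\bd_j)$ is positive. Suppose that $y'\in Y$ is larger than $y$, and that they first differ in position $i$. Then
\[
w(\ba(D,y))-w(\ba(D,y'))=\sum_{j\ge i}(y'_j-y_j)w(\bd_j)\ge w(\bd_i)-\sum_{j>i}w(\bd_j)>0 .
\]
So $(D,y')$ has a larger value of $\Gamma$, a contradiction.

By Claim~\ref{clm:factor}, the maximum value yields the vector $\ba(D,y)$. By (L1), $y_i=1$ exactly when this vector has an entry other than $n$ in $B_i$.
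\end{proof}

\subsection{Simulating Circuits by 2-SAT Formulas}

We now show that a formula can maximize $\Gamma$ over any set of vectors described by a circuit.

\begin{lemma}\label{lem:circuit}
Consider a Boolean circuit with an acceptance output and further outputs $o_{s,t}$ for $1\le s\le N$ and $1\le t\le r$. Suppose that it accepts some input. For an input $\bx$, define $\ba(\bx)$ by $a_s(\bx)=\sum_to_{s,t}(\bx)$. In time polynomial in $N$, $r$ and the circuit size, one can construct an integer $F$ and a $2$-SAT formula $\varphi$ without repeated clauses such that
\[
\optVal(\varphi)=4^{-F}\max_{\bx\ \mathrm{accepted}}\Gamma(\ba(\bx)).
\]
The input bits are variables of $\varphi$, and every optimal interpretation sets them to an accepted Boolean input that attains this maximum.
\end{lemma}

The construction uses a single kind of gadget.

\begin{definition}
The \emph{star of order $p\geq2$} on literals $\ell_1,\dots,\ell_p$ is the formula
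\[
(\ell_1\vee u)\wedge\dots\wedge(\ell_{p-1}\vee u)\wedge(\ell_p\vee\neg u),
\]
where $u$ is a new variable that is used nowhere else. Its \emph{value} $V(\nu)$, under an interpretation $\nu$ of the other variables, is its largest confidence over all values of $u$.
\end{definition}

\begin{claim}\label{clm:star}
A star of order $p$ has the following properties.
\begin{enumerate}
\item Always $\gamma(p)\le V(\nu)\le1$. The value is $\gamma(p)$ if all $\nu(\ell_i)=0$, and it is $1$ if all $\nu(\ell_i)=1$.
\item If $p=2$, then $V(\nu)=\max\{\nu(\ell_1),\nu(\ell_2),1/4\}$.
\item If $\nu$ and $\nu'$ differ by at most $\delta$ on each variable, then $V(\nu)\le e^{3p^2\delta}\,V(\nu')$.
\end{enumerate}
\end{claim}

\begin{proof}
When $u$ has value $t$, the confidence is at least $t^{p-1}(1-t)$, with equality if all $\nu(\ell_i)=0$. If all $\nu(\ell_i)=1$, every clause has confidence $1$. This gives item (1).

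For item (2), write $a=\nu(\ell_1)$ and $a'=\nu(\ell_2)$. The confidence is $\max\{aa',\,a(1-t),\,ta',\,t(1-t)\}$, and we maximize each term over $t$.

For item (3), fix $t$. The confidence is a product of $p$ numbers in $[0,1]$, each of which changes by at most $\delta$. Hence $V(\nu)\le V(\nu')+p\delta\le(1+3p^2\delta)V(\nu')$, using $V(\nu')>1/(3p)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
We may assume that every gate has the form $z=\ell\wedge\ell'$, where $\ell$ and $\ell'$ are literals on inputs or earlier gates. By adding gates of the form $\ell\wedge\ell$, we arrange that each output $o_{s,t}$ is computed by $p_s$ distinct gates, its \emph{copies}. Let $G$ be the number of gates and let $z_0$ be the acceptance gate. The inputs and gates are the \emph{circuit variables}.

Make a list of pairs of literals. It contains $(z_0,z_0)$ and, for each gate $z=\ell\wedge\ell'$, the six pairs
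\[
(\neg\ell,\neg\ell'),\quad(z,z),\quad(\neg z,\ell),\quad(\neg z,\ell),\quad(\neg z,\ell'),\quad(\neg z,\ell').
\]
These are Rosenberg's quadratic penalty for a product~\cite{Ros75}, written as clauses. A Boolean assignment \emph{violates} a pair if both of its literals are false. Among the six pairs of a gate, the number violated is $1+\ell\ell'$ when $z=0$, and $\ell\ell'+2(1-\ell)+2(1-\ell')$ when $z=1$. This number is $1$ if $z=\ell\wedge\ell'$ and at least $2$ otherwise. So an assignment violates exactly $G$ pairs if it describes an accepting computation, and at least $G+1$ pairs if it does not.

Let $A=r\sum_{s\le N}p_s$. The formula $\varphi$ is the conjunction of the following stars.
\begin{enumerate}[label=(\roman*)]
\item For each output $o_{s,t}$, one star of order $p_s$ on the negations of its copies.
\item For each pair in the list, $A$ stars of order $2$ on that pair.
\item For each circuit variable $z$, $M$ stars of order $2$ on $(z,\neg z)$. Here $M-1$ is the sum of $3p^2$ over all stars in (i) and (ii), with $p$ the order of the star.
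\end{enumerate}
This formula has polynomial size. Every clause contains one circuit variable and the new variable of its star. Within a star the clauses are distinct, so no clause is repeated.

For an interpretation $\nu$ of the circuit variables, let $\Phi(\nu)>0$ be the product of the values of all stars. The new variables can be optimized separately, so $\Phi(\nu)$ is the largest confidence of an extension of $\nu$.

We first show that only Boolean interpretations can maximize $\Phi$. Let $\delta=\max_z\min\{\nu(z),1-\nu(z)\}$, and suppose that $\delta>0$. Obtain $\nu'$ by rounding every value to a nearest integer. By item (2) of Claim~\ref{clm:star}, the stars in (iii) contribute at most $(1-\delta)^M$ under $\nu$ and exactly $1$ under $\nu'$. Applying item (3) to the other stars, we get
\[
\Phi(\nu)\le(1-\delta)^Me^{(M-1)\delta}\,\Phi(\nu')\le e^{-\delta}\,\Phi(\nu')<\Phi(\nu').
\]

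Now let $\nu$ be Boolean. A star in (ii) has value $1/4$ if its pair is violated and value $1$ otherwise. If $\nu$ is not an accepting computation, then $\Phi(\nu)\le4^{-A(G+1)}$. If $\nu$ is the accepting computation on $\bx$, then the star of $o_{s,t}$ has value $\gamma(p_s)^{o_{s,t}(\bx)}$. Since $\gamma(p)>4^{-p}$, in this case
\[
\Phi(\nu)=4^{-AG}\,\Gamma(\ba(\bx))>4^{-A(G+1)}.
\]
The lemma follows with $F=AG$.
\end{proof}

\subsection{\FPNP-Hardness}

It remains to pass from width two to larger widths and to put the pieces together.

\begin{lemma}\label{lem:pad}
Fix $k\ge3$. From a $2$-SAT formula $\varphi$ without repeated clauses, one can construct in polynomial time a $k$-SAT formula $\varphi'$ without repeated clauses that has the same optimum. Every optimal interpretation of $\varphi'$ restricts to an optimal interpretation of $\varphi$.
\end{lemma}

\begin{proof}
Let $\varphi$ have $m$ clauses. Take new variables $f_1,\dots,f_{k-2}$ and append $f_1\vee\dots\vee f_{k-2}$ to every clause. For each $i$, add $4m+1$ groups of clauses. A group has $k-1$ new variables of its own. It consists of the $2^{k-1}$ clauses formed from $\neg f_i$ and one literal on each of these variables.

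Let $\nu$ be an interpretation and put $\tau=\max_i\nu(f_i)$. If $\tau=0$, then $\Conf(\varphi',\nu)=\Conf(\varphi,\nu)$. Suppose that $\tau=\nu(f_i)>0$. Every group for $f_i$ has a clause in which all literals other than $\neg f_i$ have value at most $1/2$. The group therefore contributes at most $\max\{1-\tau,1/2\}\le1-\tau/2$. By Proposition~\ref{prop:smooth},
\[
\Conf(\varphi',\nu)\le(1-\tau/2)^{4m+1}(1+2\tau)^m\optVal(\varphi)\le e^{-\tau/2}\optVal(\varphi).
\]
Since $\optVal(\varphi)>0$, such a $\nu$ is not optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Membership is Theorem~\ref{thm:upper}. For hardness we reduce from \LexMax. Given $\psi(y_1,\dots,y_n)$, let $Y$ consist of $0^n$ and the satisfying assignments of $\psi$. The largest element of $Y$ is $\LexMax(\psi)$.

Build a circuit whose input is $y\in\{0,1\}^n$ together with an encoding of $n$ vectors in $\{-1,0,1\}^N$. It accepts if the encoding is valid, the vectors form a ladder $D$, and $y\in Y$. On an accepted input, its output $o_{s,t}$, for $1\le t\le2n$, tells whether the $s$th entry of $\ba(D,y)$ is at least $t$. These are polynomial-time computations, so the circuit can be built in polynomial time. It accepts some input by Claim~\ref{clm:ladder}.

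Apply Lemma~\ref{lem:circuit}, followed by Lemma~\ref{lem:pad} if $k\ge3$. We obtain an integer $F$ and a $k$-SAT formula $\varphi$ without repeated clauses such that
\[
4^F\cdot\optVal(\varphi)=\max\{\Gamma(\ba(D,y)) : D\text{ is a ladder},\ y\in Y\}.
\]
By Claim~\ref{clm:lex}, $\LexMax(\psi)$ can be computed from this number in polynomial time. By the same claim and the two lemmas, every optimal interpretation of $\varphi$ sets $(y_1,\dots,y_n)$ to $\LexMax(\psi)$. Theorem~\ref{thm:krentel} now gives the hardness of both problems.
\end{proof}

\begin{corollary}\label{cor:decision}
Fix $k\ge2$ and consider $k$-SAT formulas. Unless $\mathrm P=\NP$, neither \optVal\ nor \optConf\ is in \FPlog. Deciding whether a formula has an optimal interpretation with $\nu(x)=1$, for a given variable $x$, is $\mathrm P^{\NP}$-complete.
\end{corollary}

\begin{proof}
The first statement follows from Theorems~\ref{thm:krentel} and~\ref{thm:main}, because \FPlog\ is closed under metric reductions. The decision problem is in $\mathrm P^{\NP}$, since we can compare the optimum before and after substituting $1$ for $x$. For hardness, take $x=y_n$ in the reduction above.
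\end{proof}

\begin{remark}
Three features of the reduction cannot be avoided unless $\mathrm P=\NP$.

First, it needs clauses of width at least two, since Proposition~\ref{prop:calc} solves formulas with unit clauses only.

Second, it needs high precision. The language $\{\langle\varphi,v\rangle:\optVal(\varphi)\ge v\}$ is in \NP~\cite[Claim 3.5.2]{PMVB23}. For a CNF formula, binary search among the numbers $(1+1/t)^{-j}$, $0\le j\le mt$, finds the optimum within a factor $1+1/t$ using $O(\log(mt))$ queries.

Third, it needs variables with many occurrences. The optimum is a product of one factor $\max_t t^a(1-t)^{a'}$ per variable, where $a,a'\geq0$ are integers whose sum is at most the number of its occurrences~\cite[Section 3.1]{PMVB23}. If each of $n$ variables occurs at most $d$ times, this leaves at most $(n+1)^{(d+1)^2}$ candidate values. For fixed $d$, binary search among them puts \optVal\ in \FPlog.
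\end{remark}

\section{The Approximation Threshold for \optVal}\label{sec:approx}

The algorithm of~\cite{PMVB23} draws the values of the variables independently and uniformly from $[0,1]$, and then derandomizes by conditional expectations. We keep this plan and find the best distribution to draw from. We then show that, for $k\ge3$, no polynomial-time algorithm has a better exponential rate unless $\mathrm P=\NP$.

\subsection{An Optimal Random Interpretation}

For $k\geq2$ let
\[
h(u)=\frac{u^{k-1}}{u^{k-1}+(1-u)^{k-1}} .
\]
This function is increasing on $[0,1]$, and $h(u)+h(1-u)=1$. Call a random variable $Z\in(0,1)$ \emph{symmetric} if $Z$ and $1-Z$ have the same distribution. Below, $\omega$ is uniform on $(0,1)$.

\begin{lemma}\label{lem:var}
If $Z_1,\dots,Z_k$ are independent copies of a symmetric random variable $Z$, then $\E[-\ln\max_iZ_i]\ge c_k$. Equality holds for $Z=h(\omega)$.
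\end{lemma}

\begin{proof}
Let $q$ be the quantile function of $Z$, so that $q$ is nondecreasing and $q(\omega)$ is distributed as $Z$. By symmetry, the function $1-q(1-u)$ has the same two properties. Hence $q(1-u)=1-q(u)$ for almost all $u$. The maximum of $k$ independent uniform variables has density $ku^{k-1}$, so
\begin{align*}
\E[-\ln\max_iZ_i]&=-\int_0^1ku^{k-1}\ln q(u)\,du\\
&=-\frac k2\int_0^1\Big(u^{k-1}\ln q(u)+(1-u)^{k-1}\ln(1-q(u))\Big)du .
\end{align*}
By Proposition~\ref{prop:calc}, the last integrand is largest when $q(u)=h(u)$. For $q=h$, integration by parts turns the first expression into
\[
\int_0^1u^k\frac{h'(u)}{h(u)}\,du=(k-1)\int_0^1\frac{u^{k-1}(1-u)^{k-2}}{u^{k-1}+(1-u)^{k-1}}\,du .
\]
Averaging the integrand at $u$ and at $1-u$ gives~\eqref{eq:ck}.
\end{proof}

For example,
\[
c_3=\frac12\int_0^1\Big(\frac1{u^2+(1-u)^2}-1\Big)du=\frac\pi4-\frac12 .
\]
In general, substituting $u=1/(1+e^{-2t/(k-1)})$ in~\eqref{eq:ck} gives
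\[
2^kc_k=\int_{-\infty}^{\infty}\frac{dt}{\cosh t\,\cosh^{k-1}(t/(k-1))},
\]
which tends to $\pi$ as $k\to\infty$, by dominated convergence.

\begin{theorem}\label{thm:alg}
Fix $k\ge2$. Given a $k$-SAT formula $\varphi$ with $m$ clauses and a rational $\varepsilon\in(0,1)$, a deterministic algorithm finds an interpretation $\nu$ with $\Conf(\varphi,\nu)\ge(1-\varepsilon)\rho_k^m$, in time polynomial in the input size and $1/\varepsilon$. For $\varepsilon<\rho_k$ this is a $(\rho_k-\varepsilon)^m$-approximation.
\end{theorem}

\begin{proof}
Let $q=\lceil2km/\varepsilon\rceil$ and $v_j=h(j/(q+1))$ for $1\le j\le q$. Give each variable the value $v_j$ for an independent uniform $j$. Since $1-v_j=v_{q+1-j}$, the values of the $k$ literals in a clause are independent copies of $v_{\lceil q\omega\rceil}$.

Let $u\in(0,1)$ and $j=\lceil qu\rceil$, and write $\|\cdot\|$ for the $\ell_{k-1}$ norm on $\mathbb R^2$. The vector $(j,q+1-j)-(qu,q-qu)$ has nonnegative entries with sum $1$. Also $\|(qu,q-qu)\|\ge q/2$. The triangle inequality gives $\|(j,q+1-j)\|\le(1+2/q)\|(qu,q-qu)\|$, and therefore
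\[
v_j=\Big(\frac{j}{\|(j,q+1-j)\|}\Big)^{k-1}\ge\frac{h(u)}{(1+2/q)^{k-1}} .
\]
By the equality case of Lemma~\ref{lem:var},
\[
\E[\ln\Conf(\varphi,\nu)]\ge-mc_k-2km/q\ge-mc_k-\varepsilon .
\]

Fix the variables one at a time, always choosing a value that maximizes the conditional expectation of $\ln\Conf(\varphi,\nu)$. Each conditional expectation has the form $q^{-k}\sum_jn_j\ln v_j$, where the $n_j$ are nonnegative integers with sum $mq^k$. They are found by enumerating the values of the unfixed variables in each clause. Two such expressions can be compared exactly through the fractions $\prod_jv_j^{n_j}$, which have polynomial length. The final interpretation has confidence at least $e^{-\varepsilon}\rho_k^m\ge(1-\varepsilon)\rho_k^m$. The approximation guarantee follows because $\optVal(\varphi)\le1$.
\end{proof}

\subsection{A Matching Inapproximability Result}

\begin{theorem}\label{thm:inapprox}
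Fix $k\ge3$ and $0<\varepsilon<1-\rho_k$. Given a $k$-SAT formula $\varphi$ with $m$ clauses, possibly repeated, it is \NP-hard to distinguish the case that $\varphi$ is satisfiable from the case that $\optVal(\varphi)\le(\rho_k+\varepsilon)^m$. Consequently, unless $\mathrm P=\NP$, neither \optVal\ nor \optConf\ has a polynomial-time $(\rho_k+\varepsilon)^m$-approximation on such formulas.
\end{theorem}

\noindent{\em Proof Idea:} The hardness proof in~\cite{PMVB23} uses only the number of satisfiable clauses. We look at all thresholds $t$ together. A clause has confidence at most $t$ exactly when all its literals have value at most $t$. Suppose that every set of literals contains almost as many clauses as it would if the literals of a clause were independent. Then no interpretation does much better than a random one, and Lemma~\ref{lem:var} applies. The following lemma supplies such formulas.

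\begin{lemma}\label{lem:sets}
Fix $k\ge3$ and $\theta>0$. There is a polynomial-time reduction from $\mathsf{SAT}$ that outputs a $k$-SAT formula $\varphi$ and a probability distribution $\mu$ on literals, with $\mu(\ell)=\mu(\neg\ell)$, such that the following hold.
\begin{enumerate}
\item If the input is satisfiable, so is $\varphi$.
\item Otherwise, for every set $L$ of literals, at least a $\mu(L)^k-\theta$ fraction of the clauses of $\varphi$ have all their literals in $L$.
\end{enumerate}
\end{lemma}

The methods behind this lemma are known. We run H{\aa}stad's test for satisfiable 3-SAT~\cite{Has01} on a version of Label Cover that is multilayered~\cite{DGKR05} and smooth~\cite{Kho02}. The closest earlier argument is that of Guruswami and Khot~\cite{GK05}, who used layers to analyze a 3-SAT test without folding. We give a full proof because we need the bound for sets of every density, with respect to one distribution $\mu$.

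A \emph{Label Cover} instance consists of a bipartite graph $(U,V,E)$, a label set $[R]=\{1,\dots,R\}$, and a map $\sigma_e:[R]\to[R]$ for each edge $e$. A labeling $\lambda$ satisfies $e=(u,v)$ if $\sigma_e(\lambda(v))=\lambda(u)$. The PCP theorem and parallel repetition give the following.

\begin{theorem}[\cite{AS98,ALMSS98,Raz98}]\label{thm:lc}
For every $\delta>0$ there are $R\ge2$ and a polynomial-time reduction from $\mathsf{SAT}$ to Label Cover with label set $[R]$ with these properties. Satisfiable inputs go to instances in which some labeling satisfies every edge. Unsatisfiable inputs go to instances in which no labeling satisfies more than a $\delta$ fraction of the edges.
\end{theorem}

We call these \emph{yes-instances} and \emph{no-instances}.

\paragraph{Parameters.} Let $\eta\le\min\{1/2,\theta/6\}$ be a power of $1/2$. Choose integers $J$ and $T$ with $3/\sqrt J\le\eta$ and $(1-\eta)^{T/2}\le\eta$, and let $\Lambda=2^J$. Choose an integer $K>\Lambda$ so large that
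\begin{equation}\label{eq:K}
\frac{T^2\Lambda}{K-\Lambda}\le\eta\qquad\text{and}\qquad 2(3/4)^{K-\Lambda}+k^22^{-K}\le\eta .
\end{equation}
Finally, apply Theorem~\ref{thm:lc} with $\delta=\eta^2/T$. All these numbers, including $R$, depend only on $k$ and $\theta$.

\paragraph{Layers.} A \emph{question} is a $K$-tuple of vertices, and its possible labels are the elements of $\Sigma=[R]^K$. A \emph{random path} consists of $K$ independent uniform edges $e_1,\dots,e_K$ and an independent uniform sequence $s_1,\dots,s_{\Lambda-1}$ of distinct positions in $[K]$. It defines questions $Q_0,\dots,Q_{\Lambda-1}$. Position $s$ of $Q_i$ holds the $U$-endpoint of $e_s$ if $s\in\{s_1,\dots,s_i\}$, and the $V$-endpoint otherwise. These questions are distinct, since $Q_i$ has exactly $i$ entries from $U$. For $i<j$, the map $\sigma_{ij}:\Sigma\to\Sigma$ applies $\sigma_{e_s}$ in each position $s\in\{s_{i+1},\dots,s_j\}$ and leaves the other positions unchanged.

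\begin{claim}\label{clm:outer}
Fix $i<j$ and take a random path.
\begin{enumerate}
\item For distinct $a,a'\in\Sigma$, we have $\Pr[\sigma_{ij}(a)=\sigma_{ij}(a')\mid Q_i]\le\Lambda/(K-\Lambda)$.
\item In a no-instance, every labeling $\lambda$ of the questions satisfies $\Pr[\sigma_{ij}(\lambda(Q_i))=\lambda(Q_j)]\le\delta$.
\end{enumerate}
\end{claim}

\begin{proof}
Fix a position in which $a$ and $a'$ differ. Their images can agree only if this position lies in $\{s_{i+1},\dots,s_j\}$. Given $Q_i$, that set is a uniform subset of size $j-i$ of the $K-i$ positions that hold vertices of $V$. This proves item (1).

For item (2), condition on the sequence of positions and on all edges except $e_{s_j}=(u,v)$. Then $Q_i$ depends only on $v$, and $Q_j$ depends only on $u$. The entries of $\lambda(Q_i)$ and $\lambda(Q_j)$ in position $s_j$ thus define a labeling of the original instance. The event in question implies that this labeling satisfies the uniform edge $(u,v)$.
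\end{proof}

Our clauses use two layers, and we need a set of literals to have nearly the same density in both. A \emph{random pair} $i<j$ is drawn as follows. Choose $d\in\{0,\dots,J-1\}$ uniformly. Split $\{0,\dots,\Lambda-1\}$ into $2^d$ intervals of equal length, and choose one of them, $I$, uniformly. Then choose $i$ in the left half of $I$ and $j$ in the right half, uniformly and independently. The next claim is the dyadic martingale argument used for density prediction~\cite{Dru13,FKT17}.

\begin{claim}\label{clm:pair}
If $b_0,\dots,b_{\Lambda-1}\in[0,1]$ have average $\bar b$, then a random pair satisfies $\E[b_i^2b_j]\ge\bar b^{\,3}-\eta$.
\end{claim}

\begin{proof}
Let $a$ be the average of the sequence on $I$, and let $a+\Delta$ and $a-\Delta$ be its averages on the left and right halves. All three lie in $[0,1]$, so
\[
\E[b_i^2b_j\mid I]\ge(a+\Delta)^2(a-\Delta)\ge a^3-3|\Delta| .
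\]
For $0\le d\le J$, let $S_d\in[0,1]$ be the mean of the squared averages over the $2^d$ intervals of level $d$. Then $\E[\Delta^2\mid d]=S_{d+1}-S_d$. Summing over $d$ gives $\E[\Delta^2]\le1/J$, so $3\,\E|\Delta|\le\eta$. Finally, $\E[a^3]\ge(\E a)^3=\bar b^{\,3}$.
\end{proof}

\paragraph{The formula.} For each question $Q$ and each pair $\{x,-x\}\subseteq\{-1,1\}^\Sigma$ we create one variable. Its two literals are named $[Q,x]$ and $[Q,-x]$. Let $\mu$ be the distribution of $[Q_i,x]$ for a random path, a uniform layer $i$ and a uniform $x$. It is invariant under negation. A \emph{random clause} is drawn in four steps.
\begin{enumerate}
\item Draw a random path and an independent random pair $i<j$. Write $\sigma=\sigma_{ij}$.
\item Draw $x,y\in\{-1,1\}^\Sigma$ uniformly and independently.
\item Independently for each $a\in\Sigma$, set $\xi_a=x_{\sigma(a)}$ with probability $1-\eta$, and set $\xi_a=-1$ otherwise. Let $z_a=y_a\xi_a$.
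\item Draw $\ell_4,\dots,\ell_k$ independently from $\mu$, and output
\[
[Q_j,x]\vee[Q_i,y]\vee[Q_i,z]\vee\ell_4\vee\dots\vee\ell_k .
\]
\end{enumerate}
The experiment uses a constant number of uniform edges. Its other choices can be made with one uniform sample from a set of constant size. So it can be run on a uniform sample space of polynomial size. The formula $\varphi$ has one clause for each sample point, except that we discard the clauses in which a variable occurs twice.

\begin{claim}\label{clm:complete}
At most an $\eta$ fraction of the clauses is discarded. For a yes-instance, $\varphi$ is satisfiable.
\end{claim}

\begin{proof}
Since $Q_i\ne Q_j$, the first three literals repeat a variable only if $z=\pm y$, that is, only if $\xi$ is constant. The image of $\sigma$ has at least $R^{K-\Lambda}\ge K-\Lambda$ elements. Choose $K-\Lambda$ labels with distinct images. The corresponding entries of $\xi$ are independent, and each takes either sign with probability at most $(1+\eta)/2\le3/4$. So $\xi$ is constant with probability at most $2(3/4)^{K-\Lambda}$. The distribution $\mu$ gives each variable mass at most $2\cdot2^{-|\Sigma|}\le2\cdot2^{-K}$. Hence $\ell_4,\dots,\ell_k$ cause a repetition with probability at most $k^22^{-K}$. The first statement now follows from~\eqref{eq:K}.

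In a yes-instance, take a labeling $\lambda$ that satisfies all edges, and extend it to questions position by position. Declare $[Q,x]$ true if $x_{\lambda(Q)}=1$. This is consistent with negation. Consider a clause and put $a=\lambda(Q_i)$, so that $\sigma(a)=\lambda(Q_j)$. If the first literal is false, then $x_{\sigma(a)}=-1$ and hence $z_a=-y_a$. So the second or the third literal is true.
\end{proof}

Now fix a set $L$ of literals. Define $f_Q(x)=1$ if $[Q,x]\in L$ and $f_Q(x)=0$ otherwise, and let $b(Q)=\E_x f_Q(x)$. We write $\chi_\beta(x)=\prod_{a\in\beta}x_a$ and $\hat f(\beta)=\E[f\chi_\beta]$ for $\beta\subseteq\Sigma$. By Parseval's identity, $\sum_\beta\hat f_Q(\beta)^2\le1$.

\begin{claim}\label{clm:fourier}
In a no-instance, for every fixed $i<j$,
\[
\E\big[f_{Q_j}(x)f_{Q_i}(y)f_{Q_i}(z)\big]\ge\E\big[b(Q_j)b(Q_i)^2\big]-4\eta .
\]
\end{claim}

\begin{proof}
For a fixed path write $f=f_{Q_j}$ and $g=f_{Q_i}$. Averaging over $y$ and then over $\xi$ gives
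\[
\E_{x,y,\xi}[f(x)g(y)g(z)]=\sum_{\beta\subseteq\Sigma}\hat g(\beta)^2\,\E_x[fP_\beta],
\qquad P_\beta(x)=\prod_{a\in\beta}\big((1-\eta)x_{\sigma(a)}-\eta\big).
\]
Note that $|P_\beta|\le1$. The term $\beta=\emptyset$ equals $b(Q_j)b(Q_i)^2$. Call $\beta$ \emph{collapsed} if $|\sigma(\beta)|<\min\{|\beta|,T\}$. We divide the nonempty sets into three classes.

\emph{Collapsed sets.} Condition on $Q_i$, which determines $g$. For each $\beta$, fix a subset of size $\min\{|\beta|,T\}$. If $\beta$ is collapsed, then $\sigma$ is not injective on this subset. By item (1) of Claim~\ref{clm:outer} and~\eqref{eq:K}, this has probability at most $\eta$. So the expected contribution of the collapsed sets is at least $-\eta$.

\emph{Other sets with $|\beta|\ge T$.} Here $|\sigma(\beta)|\ge T$. With $n_c=|\beta\cap\sigma^{-1}(c)|$, we have
\[
\E_x[P_\beta^2]=\prod_{c\in\sigma(\beta)}\frac{1+(1-2\eta)^{2n_c}}2\le(1-\eta)^T\le\eta^2 .
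\]
Thus $|\E_x[fP_\beta]|\le\eta$, and these sets contribute at least $-\eta$ in total.

\emph{Other sets with $1\le|\beta|<T$.} Here $\sigma$ is injective on $\beta$, so $P_\beta$ has mean $(-\eta)^{|\beta|}$. The function $P_\beta$ depends only on the coordinates in $\sigma(\beta)$. The Cauchy--Schwarz inequality gives
\[
\E_x[fP_\beta]\ge-\eta-\sqrt{W_\beta},\qquad\text{where } W_\beta=\sum_{\emptyset\ne\alpha\subseteq\sigma(\beta)}\hat f(\alpha)^2 .
\]
To bound the last term, label the questions independently at random. Question $Q$ picks a set $\beta$ with probability $\hat f_Q(\beta)^2$ and takes a uniform element of it. If it picks the empty set, or no set, it takes an arbitrary label. Suppose that $Q_i$ picks $\beta$ with $|\beta|<T$ and $Q_j$ picks a nonempty $\alpha\subseteq\sigma(\beta)$. Then the label of $Q_j$ has a preimage in $\beta$, which $Q_i$ takes with probability at least $1/T$. Item (2) of Claim~\ref{clm:outer} therefore yields
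\[
\E\sum_{1\le|\beta|<T}\hat g(\beta)^2W_\beta\le T\delta=\eta^2,
\]
where the expectation is over the path. By Cauchy--Schwarz, the same expression with $\sqrt{W_\beta}$ in place of $W_\beta$ is at most $\eta$. So the expected contribution of the third class is at least $-2\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sets}]
Item (1) is part of Claim~\ref{clm:complete}. For item (2), let $\bar b$ be the average of $b(Q_0),\dots,b(Q_{\Lambda-1})$ along a random path. Then $\E\bar b=\mu(L)$. Average Claim~\ref{clm:fourier} over the random pair, and apply Claim~\ref{clm:pair} to each path. This shows that the first three literals of a random clause all lie in $L$ with probability at least
\[
\E[\bar b^{\,3}]-5\eta\ge\mu(L)^3-5\eta .
\]
The other literals are independent samples from $\mu$, so the whole clause lies in $L$ with probability at least $\mu(L)^k-5\eta$. Discarding clauses lowers this fraction by at most $\eta$, and $6\eta\le\theta$.
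\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inapprox}]
Choose $\tau>0$ and then $\theta>0$ so small that, with $t_0=\tau/(1+2\tau)$,
\[
(1+2\tau)\,t_0^{-\theta}\rho_k\le\rho_k+\varepsilon .
\]
Apply Lemma~\ref{lem:sets} with this $\theta$. A satisfiable input gives a satisfiable formula. Suppose that the input is unsatisfiable, and let $\nu$ be any interpretation of the variables of the construction. The interpretation $\nu^\tau$ of Proposition~\ref{prop:smooth} takes values in $[t_0,1-t_0]$.

Let $L_t=\{\ell:\nu^\tau(\ell)\le t\}$. Let $Z=\nu^\tau(\ell)$ for $\ell$ drawn from $\mu$, and let $Z_1,\dots,Z_k$ be independent copies of $Z$. Then $\mu(L_t)^k=\Pr[\max_iZ_i\le t]$, and $Z$ is symmetric because $\mu$ is invariant under negation. For $v\in[t_0,1]$ we have $-\ln v=\int_{t_0}^1\mathbf 1[v\le t]\,dt/t$. So, for a uniform clause $C$ of $\varphi$,
\begin{align*}
-\frac1m\ln\Conf(\varphi,\nu^\tau)
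&=\int_{t_0}^1\Pr[C\subseteq L_t]\,\frac{dt}t
\ \ge\ \int_{t_0}^1\big(\mu(L_t)^k-\theta\big)\frac{dt}t\\
&=\E[-\ln\max_iZ_i]-\theta\ln(1/t_0)\ \ge\ c_k-\theta\ln(1/t_0).
\end{align*}
The last step is Lemma~\ref{lem:var}. Proposition~\ref{prop:smooth} now gives
\[
\Conf(\varphi,\nu)\le\big((1+2\tau)\,t_0^{-\theta}\rho_k\big)^m\le(\rho_k+\varepsilon)^m .
\]
This proves the first statement. A $(\rho_k+\varepsilon)^m$-approximation would distinguish the two cases of that statement with $\varepsilon/2$ in place of $\varepsilon$, which proves the second.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The \FPNP\ upper bound of~\cite{PMVB23} is tight for every clause width $k\ge2$. For every $k\ge3$, the constant $\rho_k$ is the threshold for polynomial-time approximation, unless $\mathrm P=\NP$.

Two questions remain. The first is the approximation threshold for $k=2$. There our algorithm only matches the earlier rate $e^{-1/2}$, and hard instances cannot be satisfiable, since $2$-SAT is in $\mathrm P$. The second is whether a ladder can be constructed in polynomial time. Our reduction does not need this, but a construction would give explicit formulas that realize exponentially fine weights.

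\end{document}
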